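\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Step}{Step}

\title{Accelerated TRAFS: Nonsmooth Convex Optimization with Optimal
$\cO(\eps^{-2/3})$ Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
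\maketitle

\begin{abstract}
The TRAFS algorithm of Jia and Rinard minimizes a convex Lipschitz function to
error $\eps$ with $\cO(\eps^{-1})$ queries to a set-valued oracle, the functional
subdifferential. We observe that their basic oracles, including the Goldstein
subdifferential, have an additional \emph{supporting} property that is preserved
by sums, maxima and compositions. With this property, $\cO(\eps^{-2/3})$ queries
suffice, and $\cO(\eps^{-1/3})$ suffice under strong convexity, where TRAFS
guarantees $\cO(\eps^{-1/2})$. Both exponents are optimal. The property cannot
be dropped: for arbitrary functional subdifferentials, every randomized
algorithm needs $\Omega(\eps^{-1})$ queries. In that general setting we improve
the TRAFS bound from $\cO(\kappa+\nu)$ to
$\cO(\kappa+(\kappa^2\nu)^{1/3}+\sqrt\nu)$, where $\kappa=LR/\eps$ and
$\nu=\beta R^2/\eps$ are the normalized oracle constants. This bound is optimal
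up to the cube root of a logarithm in its middle term.
\end{abstract}

\section{Introduction}
This paper concerns the problem $\min_{x\in C}f(x)$ for a convex, possibly
nondifferentiable function $f:\R^n\to\R$ and a closed convex set $C$. We are
given a point $x_0\in C$ within distance $R$ of a minimizer.

With one subgradient per query, a Lipschitz objective requires
$\Theta(\eps^{-2})$ queries in high dimension \cite{NY}. Jia and Rinard
\cite{JR} introduced a richer oracle, the \emph{functional subdifferential}
(Definition~\ref{def:fs}). It returns a set whose support function bounds $f$
from below globally, up to a slack, and from above on a small ball. They showed
how to compute this set for many structured objectives. The oracle has two
constants: $L$ controls the radius of the ball and $\beta$ controls a quadratic
error. Write
\[
 \kappa=LR/\eps,\qquad \nu=\beta R^2/\eps .
\]
Their main theorem \cite[Section 5.1]{JR} states that the TRAFS algorithm reaches
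error $\eps$ in $\cO(1+\kappa+\nu)$ iterations when $f$ is $L$-Lipschitz and $C$
has diameter $R$. We improve this theorem in two ways.

The first improvement is in the exponent of $\eps$. We call an oracle
\emph{supporting} if its set contains an approximate subgradient at every point
of the ball (Definition~\ref{def:supp}). Every basic oracle of \cite{JR} is
supporting. So are the sets produced by its compositional rules when the slack
of a sum or composition is divided in fixed proportions
(Section~\ref{sec:rules}). In particular, every convex Lipschitz function has
such an oracle. For these oracles, Algorithm~\ref{alg:A} needs
\begin{equation}\label{eq:main1}
 \cO\big(1+\kappa^{2/3}+\sqrt\nu\big)
\end{equation}
iterations (Theorem~\ref{thm:A}). As consequences, the $\cO(\eps^{-1/2})$ bound
of \cite{JR} for strongly convex functions becomes $\cO(\eps^{-1/3})$
(Corollary~\ref{cor:sc}), and its $\cO(\eps^{-2})$ bound for almost-functional
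subdifferentials becomes $\cO(\eps^{-1})$ (Corollary~\ref{cor:almost}).

The second improvement needs no additional hypothesis. For every functional
subdifferential, Algorithm~\ref{alg:C} needs
\begin{equation}\label{eq:main2}
 \cO\big(1+\kappa+(\kappa^2\nu)^{1/3}+\sqrt\nu\big)
\end{equation}
iterations (Theorem~\ref{thm:C}). This is never of larger order than
$1+\kappa+\nu$, and it is of smaller order when $\nu\gg1+\kappa$.

We also prove lower bounds for randomized algorithms that see the entire set
returned by the oracle (Theorem~\ref{thm:lb}). They match \eqref{eq:main1} up to
a constant factor. They match \eqref{eq:main2} up to a constant factor in the
terms $\kappa$ and $\sqrt\nu$, and up to a factor $\cO(\ln^{1/3}(e+\kappa))$ in
the mixed term. For fixed $L,\beta,R$, the complexity is therefore
$\Theta(\eps^{-2/3})$ with the supporting property and $\Theta(\eps^{-1})$
without it.

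Each iteration of either algorithm makes one oracle call and solves one
trust-region minimax problem, which has a quadratic term in addition to the
bilinear term of the TRAFS subproblem (Section~\ref{sec:solve}). Neither
algorithm evaluates $f$. As in the analysis of \cite{JR}, the constants
$L,\beta,R$ are known and the subproblems are solved exactly.

\section{Related work}
Descent along enlarged subdifferentials goes back to Bertsekas and Mitter
\cite{BM} and Goldstein \cite{Gol}. Kong and Lewis \cite{KL} analyze the speed of
Goldstein's method under a growth condition. The closest work to ours is
\cite{JR}, which supplies the oracle and all the sets in
Section~\ref{sec:rules}. We know of no earlier improvement of its rate and no
earlier lower bound for its oracle.

The exponent $2/3$ is familiar from ball optimization oracles. Carmon et al.\
\cite{ball} showed that about $(R/r)^{2/3}$ minimizations of $f$ over balls of
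radius $r$ are necessary and sufficient. Algorithm~\ref{alg:A} borrows two
devices from this line of work: the momentum damping of \cite{MS}, and the
restriction of the proximal step to a ball, as in \cite{game}. Those methods need
accurate solutions of local problems involving $f$ itself. A functional
subdifferential gives only slopes. For example, the Goldstein subdifferential of
$|x-a|$ at $0$ with radius $r$ is $[-1,1]$ for every $|a|<r$. Our
$\Omega(\eps^{-1})$ bound shows that ball acceleration does not carry over to
general functional subdifferentials.

Acceleration has also been studied for other inexact models. Additive oracle
errors accumulate in fast gradient methods \cite{DGN}. Dolgopolik \cite{Dol}
accelerates hypodifferential descent, whose model includes the offsets of the
affine pieces as well as their slopes. Garber \cite{Gar} rules out acceleration
for weak proximal oracles, which restrict access to a regularizer and not to the
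objective. The outer loop of Algorithm~\ref{alg:C} is the contracting proximal
method of Doikov and Nesterov \cite{DN}, and its balance of inner and outer work
is in the spirit of sliding \cite{Lan}. We add an inner loop whose trust radii
absorb the slack without logarithmic loss.

Our hard instance starts from Nemirovski's maximum of shifted coordinates
\cite{NY,Nem}. We hide its coordinates at random as in \cite{WS} and smooth it
locally as in \cite{GN}. Its locality at scale $R/T^{3/2}$ was exploited in
\cite{ball}. Those lower bounds do not apply directly, because here the algorithm
chooses the slack and hence the radius. The new ingredient is a convolution
term that lets the revealed pieces provide a valid answer even when hidden
pieces are active inside the ball.

\section{Notation}
The norm $\nm\cdot$ is Euclidean, and $B_r[x]$ is the closed ball of radius $r$
around $x$. The support function of a compact set $G$ is
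$\sigma_G(d)=\max_{g\in G}\ip gd$. Throughout, $S$ is an open convex set
containing $C$, the point $x^*$ minimizes $f$ over $C$, and $f^*=f(x^*)$. We
reserve $\eps$ for the target error and $\delta$ for the slack of a query. A
positive number divided by zero is $+\infty$.

\section{The supporting functional subdifferential}
\subsection{Introducing the supporting property}
We state the oracle of \cite{JR}, then the additional property, and then the
inequality through which the property is used.

\begin{definition}[Functional subdifferential {\cite[Section 4.1]{JR}}]
\label{def:fs}
Let $L>0$ and $\beta\ge0$. A family of nonempty compact convex sets
$G=G_\delta(x)$, indexed by $x\in S$ and $\delta\ge0$, is a \emph{functional
subdifferential} of $f$ with constants $(L,\beta)$ if
\begin{align}
 f(y)&\ge f(x)+\sigma_G(y-x)-\delta &&\text{for all }y\in S,\label{eq:lo}\\
 f(p)&\le f(x)+\sigma_G(p-x)+\tfrac\beta2\nm{p-x}^2
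 &&\text{for all }p\in S\cap B_{\delta/(2L)}[x].\label{eq:up}
\end{align}
\end{definition}
The definition in \cite{JR} also records a radius, at least $\delta/(2L)$, on
which \eqref{eq:up} holds. Its main theorem uses only the radius $\delta/(2L)$,
and so do we.

\begin{definition}[Supporting property]\label{def:supp}
The family is \emph{supporting} if, for all $x\in S$, $\delta\ge0$ and
$p\in S\cap B_{\delta/(2L)}[x]$, there is an affine function $\ell$ with
\begin{equation}\label{eq:supp}
 \nabla\ell\in G_\delta(x),\qquad \ell\le f\ \text{ on }S,\qquad
 \ell(p)\ge f(p)-\tfrac\beta2\nm{p-x}^2 .
\end{equation}
\end{definition}
Since $\ell(x)\le f(x)$, condition \eqref{eq:supp} implies \eqref{eq:up}. Both
definitions remain satisfied when $L$ or $\beta$ is increased.

\begin{lemma}\label{lem:mix}
Let $G=G_\delta(x)$ come from a supporting functional subdifferential. Let
$y,v\in S$, $\tau\in[0,1]$ and $p=(1-\tau)y+\tau v$. If
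$\nm{p-x}\le\delta/(2L)$, then
\[
 f(p)\le(1-\tau)f(y)+\tau\big(f(x)+\sigma_G(v-x)\big)+\tfrac\beta2\nm{p-x}^2 .
\]
\end{lemma}
\begin{proof}
Take $\ell$ from \eqref{eq:supp}. Then $\ell(p)=(1-\tau)\ell(y)+\tau\ell(v)$,
where $\ell(y)\le f(y)$ and
$\ell(v)=\ell(x)+\ip{\nabla\ell}{v-x}\le f(x)+\sigma_G(v-x)$.
\end{proof}

\begin{remark}
Definition~\ref{def:fs} alone gives this inequality with an extra term
$(1-\tau)\delta$. An accelerated method would pay that term in every iteration.
\end{remark}

\subsection{Rules for computing supporting functional subdifferentials}
\label{sec:rules}
The sets below are those of \cite[Section 4.2]{JR}. What is new is that they
satisfy \eqref{eq:supp}. Following \cite{JR}, a function is \emph{$\beta$-sparsely
nonsmooth} if, along every unit-speed line in $S$, its points of
nondifferentiability are uniformly separated and it is $\beta$-smooth between
them.

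\begin{proposition}[Basic oracles]\label{prop:basic}
Put $U=S\cap B_{\delta/(2L)}[x]$. Each of the following is a supporting functional
subdifferential.
\begin{enumerate}
\item For $\beta$-smooth $f$, the set $\{\nabla f(x)\}$, with constants
$(L,\beta)$ for any $L>0$.
\item For $f$ that is $L$-Lipschitz on $S$, the Goldstein set
$\cl\conv\bigcup_{u\in U}\partial f(u)$, and also the $\delta$-subdifferential
$\{g: f(y)\ge f(x)+\ip g{y-x}-\delta\ \forall y\in\R^n\}$, with constants $(L,0)$.
\item For $f$ that is $L$-Lipschitz and $\beta$-sparsely nonsmooth on $S$, the
closed convex hull of $\partial f(x)$ and of the sets $\partial f(u)$ at the
nondifferentiable points $u\in U$, with constants $(L,\beta)$.
\item For $f=\nm\cdot_1$, the box with $g_i\in[-1,1]$ for $i\in I$ and
$g_i=\sign x_i$ for $i\notin I$, with constants $(n,0)$. Here $I$ is the longest
initial segment of the indices, sorted by increasing $|x_i|$, with
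$\sum_{i\in I}|x_i|\le\delta/2$. The absolute value is the case $n=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Take $\ell$ to be the tangent of $f$ at $x$.

(2) If $u\in U$ and $g\in\partial f(u)$, then
$f(y)\ge f(u)+\ip g{y-u}\ge f(x)+\ip g{y-x}-2L\nm{u-x}$. So the first set is
contained in the second, and both satisfy \eqref{eq:lo}. Both contain
$\partial f(p)$, so any tangent at $p$ serves as $\ell$.

(3) This set is contained in the Goldstein set, which gives \eqref{eq:lo}. The
case $p=x$ of \eqref{eq:supp} is immediate. Otherwise let $u$ be the last point of
$[x,p)$ at which the restriction of $f$ to that line is nondifferentiable, or
$u=x$ if there is none. Choose $g\in\partial f(u)$ with $\ip g{p-u}=f'(u;p-u)$.
Smoothness on $(u,p)$ gives $f(p)\le f(u)+\ip g{p-u}+\frac\beta2\nm{p-u}^2$, so
$\ell=f(u)+\ip g{\cdot-u}$ works.

(4) Every $g$ in the box has $\ip gy\le\nm y_1$ and $\ip gx\ge\nm x_1-\delta$,
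which gives \eqref{eq:lo}. For $i\notin I$ we have
$|x_i|>\delta/(2n)\ge\nm{p-x}$, so $p_i$ and $x_i$ have the same sign. Hence the
box contains $\partial f(p)$.
\end{proof}

\begin{proposition}[Compositional rules]\label{prop:rules}
Let the convex functions $f_i$ have supporting functional subdifferentials $G^i$
with constants $(L_i,\beta_i)$, on open convex sets containing all arguments at
which they are used. Each of the following is a supporting functional
subdifferential of $f$.
\begin{enumerate}
\item \emph{Linearity.} For $f(x)=af_1(Mx+b)+b'$ with $a>0$ and $M\ne0$, the set
$aM^\top G^1_{\delta/a}(Mx+b)$, with constants $(a\nm ML_1,\,a\nm M^2\beta_1)$.
\item \emph{Sum.} For $f=\sum_if_i$ and positive weights with $\sum_ic_i=1$, the
set $\sum_iG^i_{c_i\delta}(x)$, with constants $(\max_iL_i/c_i,\,\sum_i\beta_i)$.
A smooth summand may take $c_i=0$ and be omitted from the maximum.
\item \emph{Max.} For $f=\max_if_i$ with finitely many $\Lambda$-Lipschitz $f_i$,
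and $\Delta_i=f(x)-f_i(x)$, the set
$\conv\bigcup_{i:\Delta_i\le\delta}G^i_{\delta-\Delta_i}(x)$, with constants
$(\Lambda+\max_iL_i,\,\max_i\beta_i)$.
\item \emph{Composition.} Let $f=f_2\circ f_1$, where $f_1$ is
$\Lambda_1$-Lipschitz, $f_2:\R\to\R$ is nondecreasing, and the sets $G^2$ lie in
$[0,\Lambda_2]$. Take
$\{\alpha g:\alpha\in G^2_{\delta_2}(f_1(x)),\ g\in G^1_{\delta_1}(x)\}$, where
$\alpha\delta_1+\delta_2\le\delta$ for all these $\alpha$, and
$\delta_i\ge c_i\delta$ for fixed $c_1,c_2>0$. The constants are
$(\max\{L_1/c_1,\Lambda_1L_2/c_2\},\,\Lambda_2\beta_1+\Lambda_1^2\beta_2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
All the sets are nonempty, compact and convex. For (1) and (2), transform or add
the inequalities \eqref{eq:lo} and the affine functions in \eqref{eq:supp}.

For (3), each $g\in G^i_{\delta-\Delta_i}(x)$ satisfies
$f(y)\ge f_i(y)\ge f(x)+\ip g{y-x}-\delta$, which gives \eqref{eq:lo}. Given $p$,
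choose $k$ with $f_k(p)=f(p)$. Then $\Delta_k\le2\Lambda\nm{p-x}$, and so
$\delta-\Delta_k\ge2L_k\nm{p-x}$. Thus $k$ occurs in the union, and the affine
function given by \eqref{eq:supp} for $f_k$ at slack $\delta-\Delta_k$ works for
$f$.

For (4), inequality \eqref{eq:lo} follows from
\[
 f(y)-f(x)\ge\alpha(f_1(y)-f_1(x))-\delta_2
 \ge\ip{\alpha g}{y-x}-\alpha\delta_1-\delta_2 .
\]
The stated constant ensures that $\nm{p-x}\le\delta_1/(2L_1)$ and
$|f_1(p)-f_1(x)|\le\delta_2/(2L_2)$. Let $\ell_1$ and $\ell_2$ be the affine
functions for $f_1$ at $p$ and for $f_2$ at $f_1(p)$. The slope $\alpha$ of
$\ell_2$ is nonnegative, so $\ell=\ell_2\circ\ell_1\le f$ on $S$. Finally,
\[
 f(p)-\ell(p)=(f_2-\ell_2)(f_1(p))+\alpha(f_1-\ell_1)(p)
 \le\tfrac12(\Lambda_1^2\beta_2+\Lambda_2\beta_1)\nm{p-x}^2 .\qedhere
\]
\end{proof}

\begin{remark}
The first constant in the max rule is at most twice the bound given in \cite{JR}.
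For sums and compositions, \cite{JR} offers both a fixed division of the slack
and a division optimized at each point. Proposition~\ref{prop:rules} covers the
former.
\end{remark}

\section{The accelerated algorithms}
\subsection{Accelerated TRAFS and its convergence analysis}
Both algorithms are built on a proximal step restricted to a trust region.

\begin{lemma}\label{lem:step}
Let $\phi:\R^n\to\R$ be convex, $z\in C$ and $\rho>0$. Let $z^+$ minimize
$\phi(v)+\frac12\nm{v-z}^2$ over $C\cap B_\rho[z]$. There is $\gamma\in(0,1]$,
with $\nm{z^+-z}=\rho$ if $\gamma<1$, such that for all $v\in C$,
\begin{equation}\label{eq:three}
 \gamma\phi(z^+)+\tfrac12\nm{z^+-z}^2+\tfrac12\nm{v-z^+}^2
 \le\gamma\phi(v)+\tfrac12\nm{v-z}^2 .
\end{equation}
\end{lemma}
\begin{proof}
The constraint $\frac12(\nm{v-z}^2-\rho^2)\le0$ is strict at $v=z$, so it has a
Lagrange multiplier $\lambda\ge0$, which vanishes if the constraint is inactive.
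Put $\gamma=1/(1+\lambda)$. Then $z^+$ minimizes the $1$-strongly convex function
$\gamma\phi+\frac12\nm{\cdot-z}^2$ over $C$, which gives \eqref{eq:three}.
\end{proof}

We write $(z^+,\gamma)=\Step(\phi,z,\rho)$. The step is \emph{full} if $\gamma=1$
and \emph{truncated} otherwise.

\begin{algorithm}[ht]
\caption{Accelerated TRAFS}\label{alg:A}
\begin{algorithmic}[1]
\Require A supporting oracle with constants $(L,\beta)$; $x_0$; $R$; an integer $K\ge1$
\State $\rho\gets R\sqrt{8/K}$,\quad $c\gets\min\{\rho/(32L),\,1/(2\beta)\}$,\quad
 $A\gets0$,\quad $y\gets x_0$,\quad $z\gets x_0$
\For{$k=1,\dots,K$}
\State Let $a>0$ solve $a^2=c(A+a)$, and put $\tau\gets a/(A+a)$
\State $x\gets(1-\tau)y+\tau z$,\quad $\delta\gets2L\tau\rho$,\quad $G\gets G_\delta(x)$
\State $(z^+,\gamma)\gets\Step(a\,\sigma_G(\cdot-x),\,z,\,\rho)$
\State $A^+\gets A+\gamma a$,\quad $y^+\gets(Ay+\gamma az^+)/A^+$
\State $(A,y,z)\gets(A^+,y^+,z^+)$
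\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:A}
Let $P=A(f(y)-f^*)+\frac12\nm{z-x^*}^2$. In every iteration of
Algorithm~\ref{alg:A},
\[
 P^+\le P+\tfrac1{16}\rho^2-\tfrac14\nm{z^+-z}^2 .
\]
\end{lemma}
\begin{proof}
All iterates lie in $C$. Put $d=z^+-z$, $p=(1-\tau)y+\tau z^+$ and
$m(v)=f(x)+\sigma_G(v-x)$. We have $\nm{p-x}=\tau\nm d\le\delta/(2L)$ and
$(A+a)\tau^2=a\tau=c$. Since $\beta c\le\frac12$, Lemma~\ref{lem:mix} gives
\[
 (A+a)f(p)\le Af(y)+a\,m(z^+)+\tfrac14\nm d^2 .
\]
Next, $A^+y^+=(1-\gamma)Ay+\gamma(A+a)p$, and the two coefficients on the right
sum to $A^+$. By convexity,
\[
 A^+f(y^+)\le Af(y)+\gamma a\,m(z^+)+\tfrac14\nm d^2 .
\]
By \eqref{eq:lo} we have $m(x^*)\le f^*+\delta$. So \eqref{eq:three} with
$v=x^*$ yields
\[
 \gamma a\,m(z^+)+\tfrac12\nm d^2+\tfrac12\nm{z^+-x^*}^2
 \le\gamma a(f^*+\delta)+\tfrac12\nm{z-x^*}^2 .
\]
Add the last two inequalities and use $\gamma a\delta\le2L\rho c\le\rho^2/16$.
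\end{proof}

Truncated steps consume the potential $P$, so they cannot be too frequent. The
remaining steps make $A$ grow quadratically.

\begin{theorem}\label{thm:A}
For a supporting functional subdifferential, the output of
Algorithm~\ref{alg:A} satisfies
\[
 f(y)-f^*\le\max\left\{\frac{182\,LR}{K^{3/2}},\ \frac{32\,\beta R^2}{K^2}\right\}.
\]
In particular, the error is at most $\eps$ if
$K\ge\max\{33\kappa^{2/3},\,6\sqrt\nu\}$.
\end{theorem}
\begin{proof}
Let $B$ be the number of truncated steps. Summing Lemma~\ref{lem:A} shows that
the final potential satisfies
\[
 P+B\rho^2/4\le R^2/2+K\rho^2/16=R^2 .
\]
Since $P\ge0$, we get $B\le4R^2/\rho^2=K/2$. In every iteration,
\begin{equation}\label{eq:growth}
 \sqrt{A+a}-\sqrt A=\frac{a}{\sqrt{A+a}+\sqrt A}\in\big[\tfrac12\sqrt c,\ \sqrt c\big].
\end{equation}
At least $K/2$ steps are full and $A$ never decreases, so at the end
$A\ge cK^2/16$. Hence $f(y)-f^*\le R^2/A\le16R^2/(cK^2)$. Substitute the values of
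$c$ and $\rho$, and use $512/\sqrt8<182$.
\end{proof}

\subsection{Convergence for arbitrary functional subdifferentials}
Lemma~\ref{lem:mix} is unavailable for a general oracle. Algorithm~\ref{alg:C}
instead follows each extrapolation with a stage of descent steps. These steps
accumulate a weight $H$, and the stage ends when $H=1$. The parameters are
\begin{gather*}
 \mu=16\min\{\kappa,(\kappa^4/\nu)^{1/3}\},\qquad M=\lceil\mu\rceil,\qquad
 N=\max\{1,\lceil\sqrt{8\nu/M}\,\rceil\},\\
 A_k=\frac{k^2R^2}{N^2\eps},\qquad \rho_0=\frac{\eps\sqrt M}{8L}.
\end{gather*}

\begin{algorithm}[ht]
\caption{Contracting TRAFS}\label{alg:C}
\begin{algorithmic}[1]
\Require Any functional subdifferential with constants $(L,\beta)$; $x_0$; $R$; $\eps$
\State $y\gets x_0$,\quad $z\gets x_0$
\For{$k=1,\dots,N$}
\State $a\gets A_k-A_{k-1}$,\quad $\tau\gets a/A_k$,\quad $H\gets0$
\While{$H<1$}
\State $h\gets\min\{1/M,\,1-H\}$,\quad $\rho\gets\rho_0/\sqrt{1+MH}$
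\State $G\gets G_{2L\tau\rho}((1-\tau)y+\tau z)$
\State $(z^+,\gamma)\gets\Step(ha\,\sigma_G(\cdot-z),\,z,\,\rho)$
\State $z\gets z^+$,\quad $H\gets H+\gamma h$
\EndWhile
\State $y\gets(1-\tau)y+\tau z$
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:C}
In stage $k$ of Algorithm~\ref{alg:C}, define
\begin{gather*}
 F(v)=A_k\big(f((1-\tau)y+\tau v)-f^*\big),\qquad E=A_{k-1}(f(y)-f^*),\\
 P=(1-H)E+HF(z)+\tfrac12\nm{z-x^*}^2 .
\end{gather*}
Every inner step, with $s=\gamma h$ and $d=z^+-z$, satisfies
\[
 P^+-P\le\tfrac12\eps a\big(\sqrt{H+s}-\sqrt H\big)-\tfrac14(1+MH)\nm d^2 .
\]
\end{lemma}
\begin{proof}
We have $\beta a\tau=\nu(2k-1)^2/(kN)^2\le4\nu/N^2\le M/2$, and $F(x^*)\le E$ by
convexity. Multiplying \eqref{eq:up} and \eqref{eq:lo} by $A_k$ therefore gives
\begin{align}
 F(z^+)&\le F(z)+a\sigma_G(d)+\tfrac M4\nm d^2,\label{eq:Fup}\\
 a\sigma_G(x^*-z)&\le E-F(z)+2La\rho .\label{eq:Flo}
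\end{align}
Inequality \eqref{eq:three} with $v=z$ reads $sa\sigma_G(d)\le-\nm d^2$. Since
$0<s\le1/M$, \eqref{eq:Fup} implies
\begin{equation}\label{eq:Fdec}
 F(z^+)-F(z)\le-\tfrac34M\nm d^2 .
\end{equation}
Adding \eqref{eq:three} with $v=x^*$ to $s$ times \eqref{eq:Fup} and $s$ times
\eqref{eq:Flo} gives
\[
 s(F(z^+)-E)+\tfrac12\nm{z^+-x^*}^2-\tfrac12\nm{z-x^*}^2
 \le2Las\rho-\tfrac14\nm d^2 .
\]
Adding $H$ times \eqref{eq:Fdec} turns the left side into $P^+-P$. Finally,
$1+MH\ge M(H+s)$, so
\[
 2Las\rho\le\frac{\eps a}{4}\cdot\frac{s}{\sqrt{H+s}}
 \le\frac{\eps a}2\big(\sqrt{H+s}-\sqrt H\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:C}
For every functional subdifferential, Algorithm~\ref{alg:C} returns $y\in C$ with
$f(y)-f^*\le\eps$. Its number of oracle calls is at most
\[
 1+32\kappa+28(\kappa^2\nu)^{1/3}+3\sqrt\nu .
\]
\end{theorem}
\begin{proof}
The potential is nonnegative and initially at most $R^2/2$. At the end of stage
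$k$ it equals $A_k(f(y)-f^*)+\frac12\nm{z-x^*}^2$ for the updated $y$, which is
also its value at the start of stage $k+1$. The positive terms in
Lemma~\ref{lem:C} telescope to at most $\eps a/2$ in each stage, and so to at
most $\eps A_N/2=R^2/2$ in total. A truncated step has
$(1+MH)\nm d^2=\rho_0^2$. Thus at any time, if $B$ truncated steps have been
taken,
\[
 P+B\rho_0^2/4\le R^2 .
\]
It follows that $B\le256\kappa^2/M$. A full step either adds $1/M$ to $H$ or ends
the stage, so each stage has at most $M$ full steps. The algorithm therefore
terminates, with $f(y)-f^*\le R^2/A_N=\eps$, after at most
\[
 NM+\frac{256\kappa^2}M\le1+\mu+\sqrt{8\nu}+\sqrt{8\nu\mu}+\frac{256\kappa^2}\mu
\]
calls. Now use $\mu\le16\kappa$, $\sqrt{8\nu\mu}\le12(\kappa^2\nu)^{1/3}$ and
$256\kappa^2/\mu\le16\kappa+16(\kappa^2\nu)^{1/3}$.
\end{proof}

\subsection{Strongly convex objectives}
The standard restart argument applies to both algorithms.

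\begin{corollary}\label{cor:sc}
Let $f$ be $\alpha$-strongly convex on $C$, let $D\ge f(x_0)-f^*$, and let
$0<\eps\le D/2$. Put $J=(1+\sqrt{\beta/\alpha})\log_2(D/\eps)$. Error $\eps$ is
reached with
\[
 \cO\Big(\Big(\frac{L^2}{\alpha\eps}\Big)^{1/3}+J\Big)
 \qquad\text{or}\qquad
 \cO\Big(\frac L{\sqrt{\alpha\eps}}
 +\Big(\frac{L^2\beta}{\alpha^2\eps}\Big)^{1/3}+J\Big)
\]
calls to a supporting or an arbitrary functional subdifferential, respectively.
\end{corollary}
\begin{proof}
A point with error at most $\Delta$ is within $\sqrt{2\Delta/\alpha}$ of $x^*$.
Reaching error $\Delta/2$ from it is a problem with
$\kappa=L\sqrt{8/(\alpha\Delta)}$ and $\nu=4\beta/\alpha$. Apply
Theorem~\ref{thm:A} or Theorem~\ref{thm:C} for $\Delta=D,D/2,\dots$ while
$\Delta>\eps$. The terms containing $\kappa$ form geometric series.
\end{proof}

\subsection{Almost-functional subdifferentials}
An \emph{almost-functional} subdifferential \cite[Section 5.4]{JR} has
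$\beta=\beta_0/\delta$ at slack $\delta>0$. We call it supporting if
\eqref{eq:supp} holds with this $\beta$. The example in \cite{JR} is the Euclidean
norm, with $G_\delta(x)=\{x/\nm x\}$ if $\nm x>\delta/2$ and the unit ball
otherwise. This oracle is supporting: in the first case \eqref{eq:up} is
\eqref{eq:supp} for the tangent at $x$, and in the second case the set contains
every subgradient.

\begin{corollary}\label{cor:almost}
For a supporting almost-functional subdifferential, error $\eps$ is reached with
$K=\lceil33\max\{\kappa^{2/3},\,R\sqrt{\beta_0}/\eps\}\rceil$ oracle calls.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:A} with the constants $L'=\eps K^{3/2}/(182R)\ge L$ and
$\beta'=33\beta_0/\eps$. By \eqref{eq:growth}, $A+a\le cK^2$ in every iteration,
so $\tau=\sqrt{c/(A+a)}\ge1/K$. Every slack is then at least
$2L'\rho/K\ge\eps/33$, so $(L',\beta')$ are valid constants for every query made.
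Both terms in Theorem~\ref{thm:A} are at most $\eps$.
\end{proof}

\subsection{Solving the minimax subproblem}\label{sec:solve}
Each call of $\Step$ has the form
\[
 \min_{d:\ z+d\in C,\ \nm d\le\rho}\ \max_{g\in G}\ b\ip g{w+d}+\tfrac12\nm d^2
\]
with $b>0$. Here $w=z-x$ in Algorithm~\ref{alg:A} and $w=0$ in
Algorithm~\ref{alg:C}. The TRAFS subproblem is the case $w=0$ without the
quadratic term. When $C$ and the epigraph of $\sigma_G$ are second-order cone
representable, both subproblems are cone programs of comparable size, and
$\gamma$ is read from the multiplier of the trust region. If $B_\rho[z]\subset C$,
the solution is $d=-\gamma b\,\Pi_G(w/(\gamma b))$, where $\Pi_G$ is the
projection onto $G$, so only the scalar $\gamma$ remains to be found. For $w=0$
this requires just the shortest vector of $G$, as in TRAFS.

\section{Lower bounds}
An algorithm is given $C,S,x_0,L,\beta,R$ and $\eps$. It adaptively queries pairs
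$(x,\delta)\in S\times[0,\infty)$, receives $f(x)$ and the whole set
$G_\delta(x)$, and finally outputs a point of $C$. It may be randomized, and its
computation is unrestricted.

\subsection{The hard instance}
Fix integers $1\le q\le T$. Put $n=10^5T^5$, $\eta=1/(32T)$, and
\[
 S=\{x\in(0,2)^n:\nm x^2<4T\},\qquad C=\{x\in[n^{-1/2},1]^n:\nm x^2\le3T\}.
\]
All coordinates of $x_0$ equal $n^{-1/2}$. The diameter of $\cl S$ is at most
$3\sqrt T$, since its points are nonnegative. Define the nonincreasing weights
\[
 w_u=\frac1{4\sqrt{qu}}\quad(1\le u\le q),\qquad w_u=0\quad(u>q).
\]
They satisfy $\sum_uw_u\le\frac12$. For an injection
$\pi:\{1,\dots,2T\}\to\{1,\dots,n\}$, let
\[
 W_j(x)=\sum_{i<j}w_{j-i}\,x_{\pi(i)},\qquad
 \ell_j(x)=W_j(x)-x_{\pi(j)}-4\eta j,\qquad f_t=\max_{j\le t}\ell_j,
\]
and let $f=f_{2T}$. Since $\nm{\nabla\ell_j}_1\le\frac32$, the functions $\ell_j$
and $f_t$ are $\frac32$-Lipschitz in both $\nm\cdot$ and $\nm\cdot_\infty$.

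The point with coordinates $1$ on the range of $\pi$ and $n^{-1/2}$ elsewhere
lies in $C$, so $f^*\le-\frac12$. Using the piece $\ell_{2T}$, we get
\begin{equation}\label{eq:gap}
 x\in C,\quad x_{\pi(2T)}\le\eta\quad\Longrightarrow\quad
 f(x)-f^*\ge\tfrac14-\eta\ge\tfrac7{32}.
\end{equation}
The \emph{level} $t(x)$ of $x\in S$ is the least $t\in\{T,\dots,2T\}$ such that
$x_{\pi(j)}\le\eta$ for all $j\ge t$. If there is no such $t$, set $t(x)=2T$. An
oracle is \emph{concealing} if its answer at $(x,\delta)$, including the function
value, is determined by $x$, $\delta$, $t(x)$ and $\pi(1),\dots,\pi(t(x))$.

\begin{lemma}\label{lem:hide}
Let $\pi$ be uniformly random. If an algorithm makes fewer than $T$ queries to a
concealing oracle, then its output $x$ has $x_{\pi(2T)}\le\eta$ with probability
at least $9/10$.
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm. After padding, it queries
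$x^1,\dots,x^{T-1}$ and outputs $x^T$. Let $\mathcal E_k$ be the event that
$x^k_{\pi(j)}\le\eta$ for all $j\ge T+k$. On $\mathcal E_k$ we have
$t(x^k)\le T+k$, and this level and the answer are determined by the query and
$\pi(1),\dots,\pi(T+k)$. By induction, on
$\mathcal E_1\cap\dots\cap\mathcal E_{k-1}$ the point $x^k$ equals an $S$-valued
function $\Phi_k$ of $\pi(1),\dots,\pi(T+k-1)$.

Condition on these $T+k-1$ values only. At most $4T/\eta^2=4096T^3$ coordinates
of $\Phi_k$ exceed $\eta$, and each later $\pi(j)$ is uniform on at least $n-2T$
indices. So $\mathcal E_k$ is the first event to fail with probability at most
$4096T^4/(n-2T)$. The sum over $k\le T$ is less than $1/10$.
\end{proof}

\subsection{Constructing concealing oracles}
The next lemma is the central estimate. Its idea is that a hidden piece can be
nearly active at $x$ only if the most recently revealed coordinates of $x$ are
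small. In that case, the average of the most recent pieces nearly dominates the
hidden piece, even far from $x$.

\begin{lemma}\label{lem:key}
Let $x\in S$ and $t=t(x)<j\le2T$. Then $s:=\ell_t(x)-\ell_j(x)\ge1/(16T)$.
Moreover, let $y\in\cl S$, $r=\nm{y-x}$ and $\omega=\max_i|W_i(y-x)|$. Then
\begin{equation}\label{eq:key}
 Z:=\ell_j(y)-f_t(y)+s\ \le\ 17\big(\sqrt q\,sr\big)^{1/2}+\frac r{\sqrt q}+2\omega .
\end{equation}
\end{lemma}
\begin{proof}
Write $\xi_i=x_{\pi(i)}$, so that $\xi_i\ge0$ for all $i$ and $\xi_i\le\eta$ for
$i\ge t$. Let $s_0=\sum_{u=1}^{t-1}(w_u-w_{u+1})\xi_{t-u}\ge0$. Since $w$ is
nonincreasing,
\[
 W_t(x)-W_j(x)=\sum_{i<t}(w_{t-i}-w_{j-i})\xi_i-\sum_{t\le i<j}w_{j-i}\xi_i
 \ge s_0-\frac\eta2 .
\]
Therefore $s\ge s_0-\frac\eta2-\eta+4\eta\ge s_0+2\eta$, which proves the first
claim.

Fix an integer $1\le p\le q$, and note that $p\le t$. For $1\le u<p$, the bound
$1-\sqrt{u/(u+1)}\ge1/(2(u+1))$ gives
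$w_u-w_{u+1}\ge w_u/(2p)\ge1/(8p\sqrt{qp})$. Hence
\begin{equation}\label{eq:window}
 \sum_{u=1}^{p-1}w_u\xi_{t-u}\le2ps_0,\qquad
 \frac1p\sum_{u=0}^{p-1}\xi_{t-u}\le8\sqrt{qp}\,s_0+\eta .
\end{equation}
Let $t-p<i\le t$. Monotonicity of $w$ and \eqref{eq:window} give
\[
 W_j(x)-W_i(x)\le\sum_{i\le l<j}w_{j-l}\xi_l\le2ps_0+\frac\eta2 .
\]
Since $y_{\pi(j)}\ge0$ and $j>i$, it follows that
\[
 \ell_j(y)-f_t(y)\le\ell_j(y)-\ell_i(y)
 \le2ps_0+\frac\eta2+2\omega+\xi_i+|y_{\pi(i)}-\xi_i| .
\]
Average over the $p$ values of $i$. By Cauchy--Schwarz, the last term averages to
at most $r/\sqrt p$. Using \eqref{eq:window}, $p\le\sqrt{qp}$ and
$s_0+2\eta\le s$, we obtain
\begin{equation}\label{eq:Zp}
 Z\le11\sqrt{qp}\,s+\frac r{\sqrt p}+2\omega .
\end{equation}
Put $\zeta=r/(\sqrt q\,s)$ and $X=(\sqrt q\,sr)^{1/2}$. If $r>0$, then
$X=\sqrt{q\zeta}\,s=r/\sqrt\zeta$.

\smallskip\noindent\textbf{Case 1:} $\zeta\le1$. Then
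$Z\le(\ell_j-\ell_t)(y)-(\ell_j-\ell_t)(x)\le3r\le3X$.

\smallskip\noindent\textbf{Case 2:} $1<\zeta\le q$. Take
$p=\lceil\zeta\rceil\le2\zeta$ in \eqref{eq:Zp} to get
$Z\le(11\sqrt2+1)X+2\omega$.

\smallskip\noindent\textbf{Case 3:} $\zeta>q$. Take $p=q$ in \eqref{eq:Zp} to get
$Z\le11X+r/\sqrt q+2\omega$.
\end{proof}

Since $\ell_t-\ell_j$ is $3$-Lipschitz, the first claim of the lemma implies
\begin{equation}\label{eq:local}
 f=f_{t(x)}\quad\text{on }B_{1/(48T)}[x],\qquad\text{for every }x\in S.
\end{equation}
The second claim controls $f$ beyond this ball.

\begin{lemma}\label{lem:curv}
Let $L=140\sqrt q$. Let $\beta=36T(1+\ln q)/q$, or let $q=T$ and $\beta=0$. For
$x\in S$, $y\in\cl S$ and $\theta\in[0,1]$, with $t=t(x)$ and $r=\nm{y-x}$,
\[
 f(x+\theta(y-x))\le(1-\theta)f(x)+\theta f_t(y)
 +\theta^2\big(2Lr+\tfrac\beta2r^2\big).
\]
\end{lemma}
\begin{proof}
We bound each piece $\ell_j$. The bound is immediate for $j\le t$. For $j>t$, use
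the notation of Lemma~\ref{lem:key} and put $Y=r/\sqrt q+2\omega$. Then
\[
 \ell_j(x+\theta(y-x))=(1-\theta)\ell_t(x)+\theta f_t(y)+\theta Z-s .
\]
We have $\ell_t(x)\le f(x)$. By \eqref{eq:key}, the inequality
$v-s\le v^2/(4s)$, and $s\ge1/(16T)$,
\[
 \theta Z-s\le\frac{\theta^2}{4s}\Big(17(\sqrt q\,sr)^{1/2}+Y\Big)^2
 \le\theta^2\big(145\sqrt q\,r+8TY^2\big).
\]
Cauchy--Schwarz gives $\omega\le\nm wr\le\frac r4\sqrt{(1+\ln q)/q}$. Hence
$8TY^2\le18T(1+\ln q)r^2/q$, which settles the first choice of $\beta$.

Now let $q=T$. From $\sum_{u\le T}u^{-2/3}\le3T^{1/3}$ we get
$\nm w_{4/3}\le0.6\,T^{-1/4}$. Also
$\nm{y-x}_4^2\le\nm{y-x}_\infty\,r\le2r$. H\"older's inequality gives
$\omega\le\sqrt r\,T^{-1/4}$. Since $r\le3\sqrt T$, we have
$r/\sqrt T\le2\sqrt r\,T^{-1/4}$. Thus $Y\le4\sqrt r\,T^{-1/4}$ and
$8TY^2\le128\sqrt T\,r$. Finally, $(145+128)\sqrt T\le2L$.
\end{proof}

\begin{proposition}[A general oracle]\label{prop:gen}
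For either choice of $(L,\beta)$ in Lemma~\ref{lem:curv}, the sets
\begin{equation}\label{eq:oracle}
 G_\delta(x)=\{g:\ f_{t(x)}(y)\ge f(x)+\ip g{y-x}-\delta\ \text{ for all }y\in\cl S\}
\end{equation}
form a concealing functional subdifferential of $f$ with constants $(L,\beta)$.
\end{proposition}
\begin{proof}
Let $t=t(x)$. By \eqref{eq:local}, $f(x)=f_t(x)$, so the oracle is concealing.
Inequality \eqref{eq:lo} holds because $f\ge f_t$. Let $\psi$ equal $f_t$ on
$\cl S$ and $+\infty$ elsewhere. Then $G=G_\delta(x)$ is the
$\delta$-subdifferential of $\psi$ at an interior point of its domain, so it is
nonempty, compact and convex.

It remains to prove \eqref{eq:up}, which is trivial for $\delta=0$. For
$\delta>0$, the $\delta$-subdifferential of a closed proper convex function has
the support function \cite[Theorem XI.2.1.1]{HL}
\[
 \sigma_G(d)=\inf_{\lambda>0}Q(\lambda),\qquad
 Q(\lambda)=\frac{\psi(x+\lambda d)-\psi(x)+\delta}\lambda .
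\]
Let $x+d\in S$ and $2L\nm d\le\delta$. If $\lambda<1$, Lipschitz continuity gives
\[
 Q(\lambda)\ge\delta-\tfrac32\nm d\ge\tfrac32\nm d\ge f(x+d)-f(x).
\]
If $\lambda\ge1$ and $Q(\lambda)<\infty$, apply Lemma~\ref{lem:curv} with
$y=x+\lambda d$ and $\theta=1/\lambda$:
\[
 f(x+d)-f(x)\le\frac{f_t(y)-f(x)+2L\nm d}\lambda+\frac\beta2\nm d^2
 \le Q(\lambda)+\frac\beta2\nm d^2 .
\]
Taking the infimum over $\lambda$ proves \eqref{eq:up}.
\end{proof}

\begin{proposition}[Two supporting oracles]\label{prop:sup}
The function $f$ has a concealing supporting functional subdifferential with
constants $(144T,0)$. There is also a convex function $\tilde f$, with
$f-\frac1{64}\le\tilde f\le f$, that has one with constants $(L,72T)$ for every
$L>0$.
\end{proposition}
\begin{proof}
For $\delta\le6$, use the set \eqref{eq:oracle}. If
$\nm{p-x}\le\delta/(288T)\le1/(48T)$, then by \eqref{eq:local} some $i\le t(x)$
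has $\ell_i(p)=f(p)$. We have $\ell_i(x)\ge f(x)-3\nm{p-x}\ge f(x)-\delta$, so
$\nabla\ell_i\in G_\delta(x)$ and \eqref{eq:supp} holds. For $\delta>6$, use
$\{g:\nm g_1\le\frac32\}$. This set does not depend on $\pi$ and contains every
$\nabla\ell_j$. It satisfies \eqref{eq:lo} because
$f(x)-f(y)+\ip g{y-x}\le3\nm{y-x}_\infty\le6$.

For the second claim, take the Moreau envelope
$\tilde f(x)=\min_{u\in\R^n}\{f(u)+36T\nm{u-x}^2\}$. It is convex and
$72T$-smooth, with gradient $72T(x-u)$ for the minimizer $u$. As $f$ is
$\frac32$-Lipschitz, we have $f-\frac1{64T}\le\tilde f\le f$ and
$\nm{u-x}\le1/(48T)$. The same bound on the minimizer holds with $f_{t(x)}$ in
place of $f$. By \eqref{eq:local}, $\tilde f(x)$ and $\nabla\tilde f(x)$ are
therefore determined by $f_{t(x)}$. Apply Proposition~\ref{prop:basic}(1).
\end{proof}

\subsection{The query complexity}
\begin{theorem}\label{thm:lb}
There is an absolute constant $c_0>0$ with the following property. Let
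$L,R,\eps>0$ and $\beta\ge0$, and let $T$ be a positive integer with
\begin{equation}\label{eq:lb}
 T\le c_0\left(\kappa+\Big(\frac{\kappa^2\nu}{\ln(e+\kappa)}\Big)^{1/3}+\sqrt\nu\right).
\end{equation}
Then there are sets $C\subset S$ of diameter at most $R$, and a distribution over
convex functions and functional subdifferentials with constants $(L,\beta)$, on
which every algorithm making fewer than $T$ queries has error greater than
$\eps$ with probability at least $9/10$. If \eqref{eq:lb} is replaced by
$T\le c_0(\kappa^{2/3}+\sqrt\nu)$, the same holds with supporting functional
subdifferentials.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hide} and \eqref{eq:gap}, each instance in
Propositions~\ref{prop:gen} and~\ref{prop:sup} has the stated property for
$R=3\sqrt T$ and $\eps=\frac18$, since $\frac7{32}-\frac1{64}>\frac18$. With
these values, $\kappa=24\sqrt TL$ and $\nu=72T\beta$. Rescaling the variable and
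the objective produces any other $R$ and $\eps$ without changing $\kappa$ or
$\nu$, and the oracle constants may always be increased. So, with $b=6000$, each
of the following conditions is sufficient:
\begin{enumerate}
\item[(a)] $\kappa\ge bT$;
\item[(b)] $\kappa\ge b\sqrt{qT}$ and $\nu\ge bT^2(1+\ln q)/q$ for some integer
$1\le q\le T$;
\item[(c)] $\kappa\ge bT^{3/2}$;
\item[(d)] $\nu\ge bT^2$.
\end{enumerate}
Take $c_0=1/(3b^2)$. The oracles in (c) and (d) are supporting, which proves the
last assertion.

Now assume \eqref{eq:lb}, and suppose that (a) and (d) fail. Put
$\Lambda=\ln(e+\kappa)$ and $V=(\kappa^2\nu/\Lambda)^{1/3}$. Then $V$ is the
largest of the three terms in \eqref{eq:lb}, and $b^2T\le V$. Since
$V^3\le\kappa^2\nu\le\kappa^2V^2$, we have $V\le\kappa^2$. Hence
$q=\lfloor\kappa^2/(b^2T)\rfloor$ satisfies $q\ge1$ and
$q\ge\kappa^2/(2b^2T)$. Since $\kappa<bT$, we also have $q\le T$ and
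$q\le\kappa$. Therefore $\kappa\ge b\sqrt{qT}$ and
\[
 \frac{bT^2(1+\ln q)}q\le\frac{4b^3T^3\Lambda}{\kappa^2}\le\frac{4\nu}{b^3}\le\nu,
\]
so (b) holds.
\end{proof}

\begin{remark}
The objectives in (a), (b) and (c) are $L$-Lipschitz and $C$ is compact, so they
satisfy all hypotheses of the main theorem of \cite{JR}. Thus no algorithm can
improve the exponent of $\eps$ under those hypotheses alone.
\end{remark}

\begin{remark}
The leading terms in Corollary~\ref{cor:sc} are also optimal. Add
$\frac\alpha2\nm{x-x_0}^2$, with $\alpha=\eps/R^2$, to an instance from (a) or (c),
and translate the oracle sets by the gradient of this term. The result has
constants $(L,\alpha)$, and in case (c) it is still supporting. Any
$\eps/2$-minimizer of the new objective is an $\eps$-minimizer of the old one.
Since $\kappa=L/\sqrt{\alpha\eps}$, the two cases require
$\Omega(L/\sqrt{\alpha\eps})$ and $\Omega((L^2/(\alpha\eps))^{1/3})$ queries,
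respectively.
\end{remark}

\section{Conclusion}
The dimension-free complexity of convex minimization with a functional
subdifferential is $\Theta(\eps^{-2/3})$ for supporting oracles and
$\Theta(\eps^{-1})$ for arbitrary ones. The faster rate applies to the Goldstein
subdifferential and to oracles assembled from smooth functions and
$\ell_1$-norms by the rules of Section~\ref{sec:rules}. For supporting oracles,
the dependence on $L$, $\beta$ and $R$ is determined up to a constant. For
arbitrary oracles, a factor $\ln^{1/3}(e+\kappa)$ remains open in the mixed
term. We have not evaluated the algorithms numerically.

\end{document}
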